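# WHAT SMOOTHING BUYS: NEAR-TIGHT ROUND COMPLEXITY FOR CONVEX OPTIMIZATION WITH NONSMOOTH STOCHASTIC CONSTRAINTS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We determine how many sequential rounds of sampling are needed to solve a convex program with nonsmooth expectation-valued objective and constraints, with and without smoothed integrands. Each integrand is uniformly Lipschitz and depends on at most $r$ unknown, scenario-dependent linear forms. Queries must lie in the compact convex domain, constraint values have bounded second moments, and a multiplier bound is known. In high dimension, and up to logarithmic factors, expected error $\epsilon$ takes $\min\{r^{1/3}\epsilon^{-2/3},\epsilon^{-1}\}$ expected rounds with smoothing and $\min\{r^{2/3}\epsilon^{-2/3},\epsilon^{-2}\}$ without it. One scheme attains both bounds with $\mathcal O(\epsilon^{-2})$ samples, and the lower bounds hold for randomized algorithms.

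## 1 INTRODUCTION

Our subject is the expectation-constrained program

$$\min_{x\in\mathcal X}\ \big\{\,g_0(x)\ \big|\ g_i(x)\le 0,\ i=1,\dots,m\,\big\},\qquad g_i(x)\triangleq\mathbb E[\tilde g_i(x,\xi)],\tag{P}$$

where $\mathcal X\subset\mathbb R^n$ is compact and convex and each $\tilde g_i(\cdot,\xi)$ is convex but possibly nonsmooth. Zhang and Shanbhag (2024) approach (P) by smoothing each integrand before taking expectations. Their oracles return sampled values and gradients of the smoothed integrands at points of $\mathcal X$. They prove rates for the outer iterations of an augmented Lagrangian (AL) method and leave the overall complexity open.

This raises two questions: what is the complexity of (P) with these oracles, and how much does smoothing contribute? Order $\epsilon^{-2}$ samples are necessary with or without smoothing. We therefore also count *rounds*, that is, batches of queries that can be simulated in parallel.

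The answer depends on the *rank* $r$, the number of linear forms on which a single integrand depends. The hinge loss in Neyman–Pearson classification has rank one, as does the third example in Table 1 of Zhang and Shanbhag (2024). The conditional value-at-risk (CVaR) integrand $\tau+[c(\xi)^\top x-\tau]_+/p$ has rank two. A linear recourse function with $r$ second-stage rows has rank at most $r$. In each case the expectation may depend on all $n$ coordinates. Every integrand has rank at most $n$.

### 1.1 Prior Research

(a) **Expectation constraints.** Error $\mathcal O(1/\sqrt K)$ after $K$ sequential iterations is obtained, under various assumptions, by Lan and Zhou (2020), Zhang et al. (2022), and Boob et al. (2023). Abronin et al. (2026) treat gradient-free oracles.

(b) **Smoothing.** Smoothing with acceleration gives the rate $\mathcal O(1/K)$ (Nesterov 2005; Beck and Teboulle 2012). Jalilzadeh et al. (2022) obtain this rate for stochastic programs with simple constraints. It cannot be improved for general integrands, even with parallel proximal queries (Woodworth et al. 2018). Our lower bounds adapt the hidden-chain arguments of that paper and of Nemirovski (1994).

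(c) **Parallel methods.** Gaussian convolution reduces the number of rounds (Duchi et al. 2012; Bubeck et al. 2019). Carmon et al. (2023) combine ball acceleration (Carmon et al. 2020) with likelihood-ratio reweighting. They obtain $\tilde{\mathcal O}(n^{1/3}\epsilon^{-2/3})$ rounds without expectation constraints, and Nie et al. (2026) extend the approach to $\ell_p$ geometries. For rank-$r$ integrands the convolution bias scales with $\sqrt r$ instead of $\sqrt n$, so the expression $r^{1/3}\epsilon^{-2/3}$ is implicit in this work. The corresponding queries, however, lie at distance of order $\epsilon\sqrt{n/r}$ from the iterates and may be far outside $\mathcal X$. Diakonikolas and Guzmán (2024) show that the permitted query region affects parallel complexity. Related speedups are known for small Hessian trace (Liu et al. 2023) and for classification with matrix–vector access (Karmarkar et al. 2026).

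**Gap:** To our knowledge, the dependence of the round complexity on the rank is unknown when queries are confined to $\mathcal X$, with or without smoothing, even in the absence of expectation constraints.

### 1.2 Contributions and Organization

Theorem 2 closes this gap up to logarithmic factors, for uniformly Lipschitz integrands with known bounds on a multiplier and on the second moments of constraint values. Table 1 summarizes it.

Table 1: Minimax expected rounds in high dimension with queries in $\mathcal X$, up to logarithmic factors. Parameters other than $r$ and $\epsilon$ are fixed.

| Rank | Smoothed oracles | Unsmoothed oracles | Gain from smoothing |
|---|---|---|---|
| $r\le\epsilon^{-1}$ | $r^{1/3}\epsilon^{-2/3}$ | $r^{2/3}\epsilon^{-2/3}$ | $r^{1/3}$ |
| $\epsilon^{-1}\le r\le\epsilon^{-2}$ | $\epsilon^{-1}$ | $r^{2/3}\epsilon^{-2/3}$ | $r^{2/3}\epsilon^{1/3}$ |
| $r\ge\epsilon^{-2}$ | $\epsilon^{-1}$ | $\epsilon^{-2}$ | $\epsilon^{-1}$ |

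Thus the familiar gain from $\epsilon^{-2}$ to $\epsilon^{-1}$ describes only integrands of very high rank. For hinge and CVaR models with bounded data, ordinary subgradients already give $\tilde{\mathcal O}(\epsilon^{-2/3})$ rounds, and smoothing gives no further polynomial gain over the class of bounded-rank problems.

The main new device is a perturbation that stays in an arbitrary convex set. Our iterate is an average of earlier points, and we perturb its *weights*. This lets us extrapolate gradients by reweighting, but only along directions in which the method has already moved. A move in a new direction causes an error and also makes that direction available afterwards. Matrix potentials bound the total of these errors by the rank.

Section 2 states the result and the scheme. Section 3 proves the upper and lower bounds, and Section 4 concludes.

## 2 A REWEIGHTED STOCHASTIC LAGRANGIAN FRAMEWORK

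Unmarked norms are Euclidean, $\preceq$ is the semidefinite order, and $\Pi_{\mathcal X}$ is the projection onto $\mathcal X$. All random objects are measurable, the $g_i$ are finite, and $m\ge1$.

**Assumption 1** The constants $D,G,r,\nu,b$ below are known, with $r\ge1$.

(a) $\mathcal X$ is convex and compact, with diameter at most $D$.

(b) For $i=0,\dots,m$, the function $\tilde g_i(\cdot,\xi)$ is convex and $G$-Lipschitz on $\mathbb R^n$. Moreover, $\tilde g_i(x,\xi)=\tilde g_i(P_i(\xi)x,\xi)$ for an unknown orthogonal projector $P_i(\xi)$ of rank at most $r$.

(c) $\mathbb E[\max_{i\ge1}\tilde g_i(x,\xi)^2]\le\nu^2$ for $x\in\mathcal X$.

(d) (P) has a solution $x^*$ with value $f^*$ and a multiplier $\lambda^*\ge0$ such that $f^*\le g_0+\sum_{i\ge1}\lambda_i^*g_i$ on $\mathcal X$. Also $b\ge\max\{1,2\|\lambda^*\|_1\}$.

Slater's condition guarantees such a multiplier. We measure error by

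$$\mathcal E(x)\triangleq g_0(x)-f^*+b\max_{i\ge1}[g_i(x)]_+ .$$

By (a), (b), and (d), every $x\in\mathcal X$ satisfies

$$\max\Big\{|g_0(x)-f^*|,\ \tfrac b2\max_{i\ge1}[g_i(x)]_+\Big\}\le\mathcal E(x)\le(1+b)GD.\tag{1}$$

**Definition 1** (Beck and Teboulle 2012) An $(\alpha,\beta)$-smoothing of a convex function $g$ on $\mathbb R^n$ is a family of convex functions $g_\eta$, $\eta>0$, with $(\alpha/\eta)$-Lipschitz gradients and $g_\eta\le g\le g_\eta+\eta\beta$.

**Definition 2** (Oracles and rounds) Each call specifies $x\in\mathcal X$ and uses a fresh independent scenario $\xi$.

- The *unsmoothed* first-order oracle returns a fixed selection of subgradients $\nabla\tilde g_i(x,\xi)$, $i\ge0$. The zeroth-order oracle returns $\tilde g_i(x,\xi)$, $i\ge1$.
- The *smoothed* oracles also accept $\eta>0$ and return the same information for $(\alpha,\beta)$-smoothings $\tilde g_{i,\eta}(\cdot,\xi)$. Here $\alpha$ and $\beta$ are known and $\alpha\beta\le G^2$.
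- A *round* is a collection of calls, all chosen before any of them is answered.

Moreau envelopes have $\alpha\beta=G^2/2$. For other smoothings one may enlarge $G$. For $0<\epsilon\le(1+b)GD$, put

$$\chi\triangleq\frac{(1+b)GD}{\epsilon},\qquad \mathcal N\triangleq\chi^2\Big(1+\frac{\nu}{GD}\Big)^2\ln(m+1),$$

$$\mathcal R_{\rm sm}\triangleq\min\{r^{1/3}\chi^{2/3},\chi\},\qquad \mathcal R_{\rm un}\triangleq\min\{r^{2/3}\chi^{2/3},\chi^2\}.$$

**Theorem 2** All implied constants below are absolute.

(i) Under Assumption 1, the scheme (**RW-L**) below queries only points of $\mathcal X$, makes $\mathcal O(\mathcal N)$ calls, and returns $x\in\mathcal X$ with $\mathbb E[\mathcal E(x)]\le\epsilon$. Its expected number of rounds is $\mathcal O(\mathcal R_{\rm sm}\ln^2(2+\mathcal N))$ with smoothed oracles and $\mathcal O(\mathcal R_{\rm un}\ln^6(2+\mathcal N))$ with unsmoothed oracles.

(ii) There is an absolute constant $C$ such that the following holds. Let $\chi\ge C$ and $\nu\ge GD$, let $\mathcal X$ be a ball of diameter $D$, and let the smoothings be Moreau envelopes. Write $\mathcal R$ for $\mathcal R_{\rm sm}$ or $\mathcal R_{\rm un}$, according to the oracles. Suppose a randomized algorithm makes at most $N$ calls and guarantees $\mathbb E[\mathcal E]\le\epsilon$ under Assumption 1. Then $N=\Omega(\chi^2)$. If $n\ge C\mathcal R^3\ln(2\mathcal RN)$, it also uses $\Omega(\mathcal R)$ expected rounds on some instance.

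**Parameters.** The scheme runs in *phases*, each of which reduces the error by a constant factor. For a phase with tolerance $\delta\le(1+b)GD$, set

$$\delta'=\frac{\delta}{1+b},\qquad \chi_\delta=\frac{GD}{\delta'},\qquad U=\nu+3GD,$$

$$N_\delta=\Big\lceil\frac{21b^2U^2\ln(m+1)}{\delta^2}\Big\rceil,\qquad L=3\ln(5N_\delta),\qquad\kappa=13L^{3/2}.$$

Write $\bar r=\min\{r,K\}$. Let $K$ be the smaller of $N_\delta$ and the least positive integer satisfying

$$K^{3/2}\ge4\chi_\delta\sqrt{\kappa\bar r}\quad\text{(smoothed)},\qquad K^{3/2}\ge8\kappa L\chi_\delta\bar r\quad\text{(unsmoothed)}.\tag{2}$$

Let $B$ be the least integer of the form $2^j-1$ with $KB\ge N_\delta$, and let $N=KB$. Then $32\chi_\delta^2\le N_\delta\le N\le3N_\delta$ and $1+\log_2N\le L$. Finally, set

$$\Delta=\frac D{\sqrt K},\quad \sigma=\frac{2\Delta}K,\quad \mu=4\kappa B\Delta^2,\quad \gamma=\frac{D^2}{N\delta},\quad \rho=\frac1U\sqrt{\frac{\ln(m+1)}N}.$$

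With smoothed oracles, take $\eta=\delta'/\beta$ and $\tilde h_i=\tilde g_{i,\eta}$. Otherwise take $\tilde h_i=\tilde g_i$. In both cases $h_i\triangleq\mathbb E[\tilde h_i]$ satisfies $h_i\le g_i\le h_i+\delta'$.

**Steps, stages, and rounds.** A phase starts from $x_0\in\mathcal X$ and takes $N$ *steps*. These produce points $z_1,\dots,z_N\in\mathcal X$ and averages

$$x_s=\frac{Nx_0+\sum_{t\le s}z_t}{N+s}.$$

The steps are grouped into *stages*. The first point of a stage is its *anchor* $c$, and the first anchor is $x_0$. A stage consists of rounds with planned lengths $1,2,4,\dots,(B+1)/2$, but it may end early.

Rounds are numbered $k=1,2,\dots$ throughout the phase. Round $k$ has a *forecast* $\hat z_k$. This is $c$ in the first round of a stage, and otherwise the mean of the points of round $k-1$. For a step $t$ of round $k$, written $t\in k$, put $u_t=z_t-\hat z_k$.

Let $W_k=\sum_{t\in k}u_tu_t^\top$ and $W_I=\sum_{k\in I}W_k$. Let $\mathcal D_k$ consist of the dyadic intervals $\{a2^j+1,\dots,(a+1)2^j\}$, $a,j\ge0$, contained in $\{1,\dots,k-1\}$. Define

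$$S_k=\sum_{l<k}W_l,\quad T_k=S_k(S_k+\mu \mathbf I)^{-1},\quad V_k=L\sum_{I\in\mathcal D_k}W_I^2,\quad M_k=V_k(V_k+\mu^2\mathbf I)^{-1}.\tag{3}$$

The matrix $T_k$ selects the part of a move that is handled by reweighting. The matrix $M_k$ is the perturbation covariance, and $M_k^\dagger$ denotes its pseudoinverse.

---

**Reweighted Lagrangian scheme (RW-L).** Start anywhere in $\mathcal X$. For each $p=0,1,\dots$ such that $\epsilon_p\triangleq(3/4)^p(1+b)GD>\epsilon$, run a phase with $\delta=\epsilon_p/20$ from the previous output. Round $k$ of a phase, starting after $s$ steps, proceeds as follows.

[1] Put $\theta_k=B/(N+s+B)$ and $\hat x_k=(1-\theta_k)x_s+\theta_k\hat z_k$. For each planned step $t$, draw $\zeta_t\sim\mathrm N(0,M_k)$ independently. If some $\hat x_k+\sigma\zeta_t\notin\mathcal X$, abort the phase and output $x_0$.

[2] In parallel, for each planned step, obtain the gradients $\nabla\tilde h_i(\hat x_k+\sigma\zeta_t,\xi_t)$ and the values $\tilde h_i(\hat x_k,\xi_t')$.

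[3] For the planned steps $t=s+1,s+2,\dots$, compute without further calls

$$\tau_t=\theta_kT_ku_t/\sigma,\qquad w_t=\exp\big(\tau_t^\top M_k^\dagger\zeta_t-\tfrac12\tau_t^\top M_k^\dagger\tau_t\big),$$

$$v_{i,t}=w_t\nabla\tilde h_i(\hat x_k+\sigma\zeta_t,\xi_t)\quad(i\ge0),\qquad \hat g_{i,t}=\tilde h_i(\hat x_k,\xi'_t)+v_{i,t}^\top(z_t-\hat x_k)\quad(i\ge1),$$

$$\lambda_{i,t}=\frac{b\exp(\rho\sum_{l<t}\hat g_{i,l})}{1+\sum_{j=1}^m\exp(\rho\sum_{l<t}\hat g_{j,l})},\qquad v_t=v_{0,t}+\sum_{i=1}^m\lambda_{i,t}v_{i,t},\qquad z_t^+=\Pi_{\mathcal X}(z_t-\gamma v_t).$$

[4] After each step, end the stage if $\|z_t^+-c\|>\Delta$ (an *exit*), if the stage has taken $B$ steps, or if $t=N$. In that case discard unused samples and take $(c+z_t^+)/2$ as the next anchor. Otherwise put $z_{t+1}=z_t^+$. After step $N$, output $x_N$.

---

The estimator $v_{i,t}$ is that of Carmon et al. (2023), applied with the history-dependent covariance $M_k$. The multiplier update is the exponential-weights rule (Freund and Schapire 1997).

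## 3 COMPLEXITY ANALYSIS OF THE REWEIGHTED SCHEME

### 3.1 Preliminary Results

Fix a phase and its starting point. We analyze the *ideal phase*, which omits the abort test and may evaluate integrands outside $\mathcal X$. Lemma 5 shows that it rarely differs from the actual phase.

All points and forecasts of a stage are within $\Delta$ of its anchor. Since $\theta_k\le1/K$,

$$\|u_t\|\le2\Delta,\qquad\theta_k\|u_t\|\le\sigma.\tag{4}$$

A stage with $j$ rounds plans $2^j-1$ steps and takes at least $2^{j-1}$. Hence a phase makes at most $2N$ calls to each oracle.

We first show that every smoothing inherits the rank of its integrand.

**Lemma 3** For all $x,d\in\mathbb R^n$, $|\tilde h_i(x+d,\xi)-\tilde h_i(x,\xi)|\le G\|P_i(\xi)d\|$. With smoothed oracles and $\bar P_i=\mathbb E[P_i(\xi)]$, also

$$h_i(x+d)\le h_i(x)+\nabla h_i(x)^\top d+\frac{G^2}{2\delta'}d^\top\bar P_id.\tag{5}$$

*Proof.* Suppress $i$ and $\xi$, and let $v$ be a subgradient of $\tilde h$ at $x$. For $a>0$,

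$$\tilde h(x)+av^\top d\le\tilde h(x+ad)\le\tilde g(x)+aG\|Pd\|.$$

Letting $a\to\infty$ gives $v^\top d\le G\|Pd\|$ for every $d$, which proves the first claim. In particular, $v=Pv$ and $\tilde h(x+d)=\tilde h(x+Pd)$. For (5), apply smoothness to the displacement $Pd$, use $\alpha/\eta\le G^2/\delta'$, and take expectations. □

**Lemma 4** The matrices (3), including those formed after the last round, satisfy the following.

(i) $T_k^2\preceq M_k\preceq M_{k+1}\preceq\mathbf I$ and $M_k\preceq V_k/\mu^2$.

(ii) $\operatorname{tr}T_k\le\operatorname{tr}M_k^{1/2}\le K$ and $\operatorname{tr}M_k\le K$.

(iii) With $d_t\triangleq\theta_k(\mathbf I-T_k)u_t$,

$$\frac1B\sum_{t\in k}d_td_t^\top\preceq2\kappa\sigma^2(T_{k+1}-T_k).$$

*Proof.* We use the operator monotonicity of $A\mapsto A(A+\mu^2\mathbf I)^{-1}$ and $A\mapsto A^{1/2}$.

(i) The set $\{1,\dots,k-1\}$ is a disjoint union of at most $L$ members of $\mathcal D_k$. Cauchy–Schwarz gives $S_k^2\preceq V_k$, so

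$$M_k\succeq S_k^2(S_k^2+\mu^2\mathbf I)^{-1}\succeq T_k^2 .$$

The remaining claims follow from $V_k\preceq V_{k+1}$ and the definition of $M_k$.

(ii) The nuclear norm of the block row matrix $[W_I]_{I\in\mathcal D_k}$ is $\operatorname{tr}(\sum_IW_I^2)^{1/2}$. By the triangle inequality, it is at most $\sum_I\operatorname{tr}W_I$. Each round belongs to at most $L$ intervals, so

$$\operatorname{tr}M_k^{1/2}\le\frac{\operatorname{tr}V_k^{1/2}}\mu\le\frac{4L^{3/2}N\Delta^2}\mu\le K.$$

Both $T_k$ and $M_k$ are dominated by $M_k^{1/2}$.

(iii) Let $A=S_k+\mu\mathbf I$ and $Z=A^{-1/2}W_kA^{-1/2}$. By (4), $W_k\preceq\mu\mathbf I$, so $Z\preceq\mathbf I$. Therefore

$$T_{k+1}-T_k=\mu A^{-1/2}Z(\mathbf I+Z)^{-1}A^{-1/2}\succeq\tfrac\mu2A^{-1}W_kA^{-1}.$$

The claim follows from $\sum_{t\in k}d_td_t^\top=\theta_k^2\mu^2A^{-1}W_kA^{-1}$ and $\theta_k^2\mu/B\le\kappa\sigma^2$. □

**Lemma 5** (Queries stay in $\mathcal X$) A phase aborts with probability at most $1/N$.

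*Proof.* Condition on the history before round $k$. Put $A=N+s+B\le3N$, so that

$$A\hat x_k=Nx_0+\sum_{t\le s}z_t+B\hat z_k.$$

Consider the symmetric convex set $\mathcal Z=\{\sum_{t\le s}\pi_tu_t:|\pi_t|\le1/3\}$. Each $u_t$ is either zero or the difference between $z_t$ and the mean of the preceding round of the same stage. That preceding round is at least half as long as the round containing $t$.

Adding an element of $\mathcal Z$ to the display therefore changes the coefficient of each $z_t$ in the middle sum by at most $1/3+2/3=1$, and it preserves the total of the coefficients. They remain nonnegative, so $\hat x_k+\mathcal Z/A\subseteq\mathcal X$.

Let $Y_I$ be independent standard Gaussian vectors. Then $\zeta'=(\sqrt L/\mu)\sum_{I\in\mathcal D_k}W_IY_I$ has covariance $V_k/\mu^2$. Moreover, $A\sigma\zeta'=\sum_{t\le s}\pi_tu_t$, where for a step $t$ of round $l$,

$$\pi_t=\frac{A\sigma\sqrt L}{\mu}\sum_{I\in\mathcal D_k:\ l\in I}u_t^\top Y_I .$$

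Each $\pi_t$ is a centered Gaussian with standard deviation at most $6N\sigma L\Delta/\mu=3L/\kappa$. Hence

$$\mathbb P(A\sigma\zeta'\notin\mathcal Z)\le2Ne^{-\kappa^2/(162L^2)}\le2Ne^{-L}.$$

Anderson's (1955) inequality states that decreasing the covariance of a centered Gaussian cannot decrease the probability of a symmetric convex set. By Lemma 4(i), the same bound thus holds for $\zeta_t$. There are at most $2N$ perturbed queries, and $4N^2e^{-L}\le1/N$. □

Define the convex functions

$$\phi_{i,k}(x)\triangleq\mathbb E[h_i(x+\sigma\zeta)],\qquad\zeta\sim\mathrm N(0,M_k),$$

and let $\nabla\phi_{i,k}(x)$ denote the subgradient $\mathbb E[\nabla\tilde h_i(x+\sigma\zeta,\xi)]$. These expectations hold $M_k$ fixed. For $t\in k$, put

$$y_t=\hat x_k+\theta_kT_ku_t,\qquad p_t=y_t+d_t=(1-\theta_k)x_s+\theta_kz_t,$$

$$\ell_{i,t}(z)=\phi_{i,k}(y_t)+\nabla\phi_{i,k}(y_t)^\top(z-y_t),\qquad \bar g_{i,t}(z)=h_i(\hat x_k)+\nabla\phi_{i,k}(y_t)^\top(z-\hat x_k).$$

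Let $\mathbb E_t$ denote expectation conditional on the samples used before step $t$. These samples determine $z_t$, $\lambda_{i,t}$, and all the objects just defined.

**Lemma 6** We have $\mathbb E_t[w_t^2]\le e$ and $\mathbb E_t[v_{i,t}]=\nabla\phi_{i,k}(y_t)$. For the constraints, $\mathbb E_t[\hat g_{i,t}]=\bar g_{i,t}(z_t)$ and $\mathbb E_t[\max_{i\ge1}\hat g_{i,t}^2]\le U^2$. Further,

$$h_i\le\phi_{i,k}\le h_i+\omega,\qquad|\ell_{i,t}-\bar g_{i,t}|\le\omega,\tag{6}$$

where $\omega\triangleq2G\sigma\sqrt{\bar r}$ if $B>1$ and $\omega\triangleq0$ if $B=1$.

*Proof.* By (4) and Lemma 4(i), $|\tau_t^\top x|\le\|T_kx\|\le(x^\top M_kx)^{1/2}$ for all $x$. So $\tau_t$ lies in the range of $M_k$, and $\tau_t^\top M_k^\dagger\tau_t\le1$. Thus $w_t$ is the density of $\mathrm N(\tau_t,M_k)$ relative to $\mathrm N(0,M_k)$, and $\mathbb E_t[w_t^2]=\exp(\tau_t^\top M_k^\dagger\tau_t)\le e$. The two means follow. The second moment follows from

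$$|\hat g_{i,t}|\le|\tilde g_i(\hat x_k,\xi'_t)|+\delta'+w_tGD,\qquad\delta'\le GD.$$

Jensen's inequality and Lemmas 3 and 4 give

$$0\le\phi_{i,k}-h_i\le G\sigma\sqrt{\operatorname{tr}(\bar P_iM_k)}\le G\sigma\sqrt{\bar r}.$$

The difference $\ell_{i,t}-\bar g_{i,t}$ is the constant $\ell_{i,t}(\hat x_k)-h_i(\hat x_k)$. It is at most $G\sigma\sqrt{\bar r}$ because $\ell_{i,t}\le\phi_{i,k}$. It is at least $-2G\sigma$ because $\|y_t-\hat x_k\|\le\sigma$. If $B=1$, all $u_t$ and $M_k$ vanish, and so do both differences. □

### 3.2 Upper Bounds

The analysis needs a gradient at $p_t$, but reweighting supplies one only at $y_t$. In addition, $\phi_{i,k}$ changes between rounds. The total cost of these two effects is

$$\Psi_i\triangleq\sum_k\Big(\frac1B\sum_{t\in k}e_{i,t}+\sup_x\big[\phi_{i,k+1}(x)-\phi_{i,k}(x)\big]\Big),\qquad e_{i,t}\triangleq\phi_{i,k}(p_t)-\ell_{i,t}(p_t).$$

All its terms are nonnegative, by convexity and $M_k\preceq M_{k+1}$. The next result is where the two oracle models differ. Its trace and log-determinant potentials are familiar from online learning (Hazan et al. 2007; Duchi et al. 2011).

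**Proposition 7** On every sample path, $\Psi_i+\omega\le\delta'$ for $i=0,\dots,m$.

*Proof.* If $B=1$, both terms vanish. Otherwise $K<N_\delta$, so (2) holds. We suppress $i$ and note that $G\sigma=2\chi_\delta\delta'K^{-3/2}$.

*(i) Smoothed oracles.* Inequality (5) also holds for $\phi_k$. With Lemma 4(iii), it gives

$$\frac1B\sum_{t\in k}e_t\le\frac{\kappa G^2\sigma^2}{\delta'}\operatorname{tr}\big(\bar P(T_{k+1}-T_k)\big).$$

Adding an independent $\mathrm N(0,M_{k+1}-M_k)$ vector to $\zeta$ and using (5) gives

$$\phi_{k+1}-\phi_k\le\frac{G^2\sigma^2}{2\delta'}\operatorname{tr}\big(\bar P(M_{k+1}-M_k)\big).$$

Both bounds telescope, and the final traces are at most $\bar r$ by Lemma 4. Put $a=G\sigma\sqrt{\bar r}/\delta'$. By (2), $a\le1/(2\sqrt\kappa)$, so

$$\Psi+\omega\le\delta'\big[(\kappa+\tfrac12)a^2+2a\big]\le\delta'.$$

*(ii) Unsmoothed oracles.* Fix the history and a scenario $\xi$, and work on the range of $P=P(\xi)$. For a covariance $C$ on this subspace, let

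$$\psi_C(x)=\mathbb E[\tilde g(x+\sigma C^{1/2}Y,\xi)],$$

where $Y$ is standard Gaussian. With $C_k=PM_kP$, the function $\phi_k$ is the mean of $\psi_{C_k}$ over $\xi$. If $C\preceq C'$, then $C'^{1/2}-C^{1/2}\succeq0$. Coupling through $Y$ therefore yields

$$\psi_{C'}-\psi_C\le G\sigma\|C'^{1/2}-C^{1/2}\|_F\le G\sigma\big(\operatorname{tr}C'^{1/2}-\operatorname{tr}C^{1/2}\big).\tag{7}$$

The quantity $\operatorname{tr}C_k^{1/2}$ is the nuclear norm of $M_k^{1/2}P$, which is at most $\bar r$ by Lemma 4. So the suprema in $\Psi$ sum to at most $G\sigma\bar r$.

If $r>K$, the bound $e_t\le2G\|d_t\|\le2G\sigma$ gives $B^{-1}\sum_{t\le N}e_t\le2G\sigma\bar r$. Now suppose $r\le K$. By convexity,

$$e_t\le\phi_k(y_t+d_t)+\phi_k(y_t-d_t)-2\phi_k(y_t).$$

Let $e_t(\xi)$ be the corresponding second difference of $\psi_{C_k}$. For a scalar standard Gaussian $Y_0$, we have $\mathbb E[\sqrt{\pi/2}\,Y_0\mid\operatorname{sign}Y_0]=\operatorname{sign}Y_0$. Put $E_t=\frac{\pi}{2\sigma^2}Pd_td_t^\top P$. Jensen's inequality and (7) give

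$$e_t(\xi)\le2\big[\psi_{C_k+E_t}(y_t)-\psi_{C_k}(y_t)\big]\le2G\sigma\big[\operatorname{tr}(C_k+E_t)^{1/2}-\operatorname{tr}C_k^{1/2}\big].$$

Write $Q=C_k^{1/2}$. For $A\succeq0$ and $Z\succ0$, Cauchy–Schwarz gives $2\operatorname{tr}A^{1/2}\le\operatorname{tr}(Z^{-1}A)+\operatorname{tr}Z$. Apply this with $A=Q^2+E_t$ and $Z=Q+F$, where $F\succ0$. Since $QZ^{-1}Q\preceq Q$, we obtain

$$e_t(\xi)\le G\sigma\big[\operatorname{tr}\big((Q+F)^{-1}E_t\big)+\operatorname{tr}F\big].\tag{8}$$

Let $\bar T_k=PT_kP$. Lemma 4(i) gives $C_k\succeq PT_k^2P\succeq\bar T_k^2$, so $Q\succeq\bar T_k$. Choose $F=\bar T_{k+1}-\bar T_k+\mathbf I/N$, with $\mathbf I$ the identity on the range of $P$. Then $Q+F\succeq\bar T_{k+1}+\mathbf I/N$. By (8) and Lemma 4(iii),

$$\frac1B\sum_{t\in k}e_t(\xi)\le G\sigma\Big[\pi\kappa\operatorname{tr}\Big(\big(\bar T_{k+1}+\tfrac{\mathbf I}N\big)^{-1}(\bar T_{k+1}-\bar T_k)\Big)+\operatorname{tr}(\bar T_{k+1}-\bar T_k)+\frac rN\Big].$$

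By concavity of $\ln\det$, the first trace is at most the increment of $\ln\det(\bar T_k+\mathbf I/N)$. There are at most $N$ rounds, and $0\preceq\bar T_k\preceq\mathbf I$ on a space of dimension at most $r$. The sum over $k$ is therefore at most $G\sigma r[\pi\kappa\ln(1+N)+2]$.

Averaging over $\xi$, we find in both cases that

$$\Psi+\omega\le G\sigma\bar r(\pi\kappa L+5)\le4\kappa LG\sigma\bar r\le\delta',$$

where the last step is (2). □

**Proposition 8** (One phase) If the ideal phase has $H$ exits, then

$$2\,\mathbb E[\mathcal E(x_N)]+\frac{\delta}{4K}\mathbb E[H]\le\mathcal E(x_0)+8\delta.\tag{9}$$

*Proof. (i) Reduction to linear functions.* This step follows the pattern of gradient sliding (Lan 2016). Suppose round $k$ comprises steps $s+1,\dots,s'$. Put $A_s=N+s$ and suppress $i$. Since $\ell_t$ is an affine minorant of $\phi_k$,

$$\phi_k(p_t)\le(1-\theta_k)\phi_k(x_s)+\theta_k\ell_t(z_t)+e_t.$$

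We also have the identity

$$A_{s'}x_{s'}=\Big(1-\frac{s'-s}B\Big)A_sx_s+\frac{A_s+B}B\sum_{t\in k}p_t,$$

whose coefficients are nonnegative and sum to $A_{s'}$. Convexity gives

$$A_{s'}\phi_k(x_{s'})\le A_s\phi_k(x_s)+\sum_{t\in k}\ell_t(z_t)+\frac{3N}B\sum_{t\in k}e_t.$$

Sum over rounds and divide by $N$. Using $\phi_{i,1}=h_i\le g_i\le h_i+\delta'$ and (6), we obtain

$$2g_i(x_N)\le g_i(x_0)+\frac1N\sum_t\bar g_{i,t}(z_t)+3\Psi_i+\omega+2\delta'.\tag{10}$$

*(ii) Multipliers.* For any vectors $a_t\in\mathbb R^m$, let $\pi_t$ be the exponential weights in [3], computed from $a_1,\dots,a_{t-1}$ and without the factor $b$. Apply Hoeffding's lemma to each increment of $\rho^{-1}\ln(1+\sum_i\exp(\rho\sum_{l\le t}a_{i,l}))$. This gives

$$\max_i\Big[\sum_ta_{i,t}\Big]_+\le\sum_t\pi_t^\top a_t+\frac{\ln(m+1)}\rho+\frac\rho2\sum_t\|a_t\|_\infty^2 .$$

Use this first with $a_{i,t}=\hat g_{i,t}$. Then, as in Nemirovski et al. (2009), use it with the noise $a_{i,t}=\bar g_{i,t}(z_t)-\hat g_{i,t}$, for which $\mathbb E_t[\pi_t^\top a_t]=0$ and $\mathbb E_t\|a_t\|_\infty^2\le4U^2$. Adding the two bounds gives

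$$\frac bN\mathbb E\max_{i\ge1}\Big[\sum_t\bar g_{i,t}(z_t)\Big]_+\le\frac1N\mathbb E\sum_t\sum_{i\ge1}\lambda_{i,t}\bar g_{i,t}(z_t)+\frac92bU\sqrt{\frac{\ln(m+1)}N}.\tag{11}$$

The last term is at most $\delta$. By (6), $\bar g_{i,t}(x^*)\le g_i(x^*)+2\omega$. Since $x^*$ is feasible and $\sum_i\lambda_{i,t}\le b$,

$$\bar g_{0,t}(z_t)+\sum_{i\ge1}\lambda_{i,t}\bar g_{i,t}(z_t)\le f^*+2(1+b)\omega+\mathbb E_t[v_t]^\top(z_t-x^*).\tag{12}$$

*(iii) Primal steps.* Nonexpansiveness of the projection gives

$$2\gamma v_t^\top(z_t-x^*)\le\|z_t-x^*\|^2-\|z_t^+-x^*\|^2+\gamma^2\|v_t\|^2.$$

Consider a stage with anchor $c$ and last update $z^+$, and let $c'=(c+z^+)/2$. Its distance terms sum to

$$\|c-x^*\|^2-\|z^+-x^*\|^2=2\|c-x^*\|^2-2\|c'-x^*\|^2-\tfrac12\|z^+-c\|^2.$$

Over all stages they total at most $2D^2-H\Delta^2/2$. Also $\mathbb E\|v_t\|^2\le3(1+b)^2G^2$. Therefore

$$\frac1N\mathbb E\sum_tv_t^\top(z_t-x^*)\le\delta-\frac{\delta\,\mathbb E[H]}{4K}+\frac{3\chi_\delta^2\delta}{2N}\le2\delta-\frac{\delta\,\mathbb E[H]}{4K}.\tag{13}$$

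By (10)–(13), the left side of (9) is at most

$$\mathcal E(x_0)+3\delta+(1+b)\,\mathbb E\big[3\max_i\Psi_i+3\omega+2\delta'\big].$$

Proposition 7 bounds the last term by $5\delta$. □

*Proof of Theorem 2(i).* The test in [1] keeps every perturbed query in $\mathcal X$, and $\hat x_k\in\mathcal X$. By (1) and Lemma 5, aborting adds at most $(1+b)GD/N\le\delta$ to the expected error. It cannot increase the number of calls or rounds. By (9), the output of a phase therefore has expected error at most $\frac12\mathcal E(x_0)+5\delta$.

Induction from (1) shows that phase $p$ starts with expected error at most $\epsilon_p=20\delta$ and ends with expected error at most $\epsilon_{p+1}$. This proves the error guarantee.

Since $\mathcal E\ge0$, (9) also gives $\mathbb E[H]\le112K$. At most $K+1$ stages end without an exit, and each stage has at most $L$ rounds. A phase thus uses at most $114LK$ expected rounds and at most $12N_\delta$ calls. By (2),

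$$K=\mathcal O\big(L^{3/4}\min\{r^{1/3}\chi_\delta^{2/3},\chi_\delta\}\big)\quad\text{or}\quad K=\mathcal O\big(L^{5}\min\{r^{2/3}\chi_\delta^{2/3},\chi_\delta^2\}\big)$$

in the smoothed and unsmoothed cases, respectively. The tolerances decrease geometrically and exceed $\epsilon/20$, and $L=\mathcal O(\ln(2+\mathcal N))$. Summing over phases completes the proof. □

### 3.3 Lower Bounds

By scaling, let $\mathcal X$ be the unit ball, so that $D=2$, and let $G=1$. In each instance below, every $\tilde g_i$ equals one integrand $\tilde F$. It satisfies $|\tilde F|\le2$ on $\mathcal X$, and its mean $F$ has minimum zero there. Assumption 1 then holds with $\lambda^*=0$, and $\mathcal E=(1+b)F$. The bounds on $F$ also apply when the constraints are dropped.

**Proposition 9** Let $K,N\ge1$ be integers, $\bar r=\min\{r,K\}$, and $n\ge2K+1024K^3\ln(40K(N+1))$. For every algorithm making at most $N$ calls, there is an instance on which, with probability at least $0.9$, it either uses more than $K$ rounds or returns $x$ with

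$$F(x)\ge\frac{\sqrt{\bar r}}{8K^{3/2}}\quad\text{(Moreau-smoothed oracles)},\qquad F(x)\ge\frac{\bar r}{8K^{3/2}}\quad\text{(unsmoothed oracles)}.$$

*Proof.* We use an integer $J$ with $K+1\le J\le2K$ and a uniformly random orthonormal system $a_1,\dots,a_J$. Put

$$\vartheta=\tfrac14J^{-3/2},\qquad q_0\equiv J^{-1/2},\qquad q_j(x)=a_j^\top x+j\vartheta\quad(j\ge1).$$

At the unit vector $x^*=J^{-1/2}\sum_ja_j$, the sequence $q_0,\dots,q_J$ is increasing. Call $x$ *$k$-blind* if $|a_j^\top x|<\vartheta/2$ for all $j\ge k$. For $1\le k\le J$, such a point satisfies

$$q_k(x)<q_{k+1}(x)<\dots<q_J(x),\qquad q_0-q_J(x)\ge\tfrac12J^{-1/2}.\tag{14}$$

*(i) Smoothed instance.* Take $J=2K$. The scenario chooses the odd or the even indices of $\{1,\dots,J\}$ with equal probability, and then a uniform subset $I$ of $\bar r$ of them. Let

$$\tilde F(x,I)=\frac1{\sqrt{2\bar r}}\sum_{j\in I}[q_{j-1}(x)-q_j(x)]_+ .$$

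The linear parts of the $\bar r$ arguments are mutually orthogonal and have norm at most $\sqrt2$. So $\tilde F$ is $1$-Lipschitz and has rank at most $r$. It is nonnegative and vanishes at $x^*$.

By orthogonality, its Moreau envelope is the sum of the envelopes of its terms. Each of these vanishes wherever its term does. By (14), terms with $j>k$ therefore do not affect the answer at a $k$-blind point, for any $\eta$. Each index lies in $I$ with probability $\bar r/J$, so at such a point

$$F(x)\ge\frac{\bar r}{J\sqrt{2\bar r}}\big(q_0-q_J(x)\big)\ge\frac{\sqrt{\bar r}}{8K^{3/2}}.$$

*(ii) Unsmoothed instance.* Take $J=\bar r\lceil(K+1)/\bar r\rceil$. The scenario $p$ is uniform on $\{0,\bar r,\dots,J-\bar r\}$, and

$$\tilde F(x,p)=\frac1{\sqrt2}\max_{p\le j\le p+\bar r}\big(q_p(x)-q_j(x)\big).$$

The oracle returns the gradient of the active term of least index. Again $\tilde F$ is $1$-Lipschitz, has rank at most $r$, is nonnegative, and vanishes at $x^*$. Near a $k$-blind point, $\tilde F(\cdot,p)$ vanishes if $p\ge k$, and its terms with $j>k$ are inactive if $p<k$. At such a point, keeping only the last term of each maximum gives

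$$F(x)\ge\frac{\bar r}{J\sqrt2}\big(q_0-q_J(x)\big)\ge\frac{\bar r}{8K^{3/2}}.$$

*(iii) One direction per round.* Run the algorithm for at most $K$ rounds and $N$ calls against a truncated oracle. In round $k$, this oracle deletes all terms with $j>k$, and an empty sum or maximum is zero. Treat the output as a query in the round after the last.

The queries of round $k$ then depend only on $a_1,\dots,a_{k-1}$, the scenarios, and the algorithm's randomness. Conditional on these, each $a_j$ with $j\ge k$ is uniform on the unit sphere of a subspace of dimension at least $n-J$. The spherical cap bound gives, for each query $x$,

$$\mathbb P\big(|a_j^\top x|\ge\vartheta/2\big)\le2e^{-(n-J)\vartheta^2/8}\le2e^{-(n-2K)/(1024K^3)}.$$

Take a union bound over at most $N+1$ points and $2K$ directions. With probability at least $0.9$, every query of every round $k$ is $k$-blind. On this event the true and truncated runs coincide, by induction on the rounds. An output produced within $K$ rounds is then $(K+1)$-blind and satisfies the stated bound. Averaging over the orthonormal systems yields a fixed instance. □

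*Proof of Theorem 2(ii).* Take $K=\lfloor\mathcal R/500\rfloor$. For large $C$, we have $K\ge1$ and Proposition 9 applies. Suppose the expected number of rounds is at most $K/10$ on every instance. By Markov's inequality, the bound on $F$ then holds with probability at least $0.8$ on the hard instance. Since $1+b=\epsilon\chi/2$, this gives

$$\mathbb E[\mathcal E]\ge\frac{\epsilon\chi\sqrt{\bar r}}{20K^{3/2}}\quad\text{(smoothed)},\qquad\mathbb E[\mathcal E]\ge\frac{\epsilon\chi\bar r}{20K^{3/2}}\quad\text{(unsmoothed)}.$$

By the choice of $K$, the relevant bound exceeds $\epsilon$ whether $\bar r=r$ or $\bar r=K$. This is a contradiction.

For the number of calls we use the classical two-point argument. Let $\tilde F(x,\xi)=\xi x^{(1)}+\vartheta$, where $x^{(1)}$ is the first coordinate, $\vartheta=(6N)^{-1/2}$, and $\xi\in\{-1,1\}$ has mean $\pm\vartheta$. A call of either kind reveals at most one $\xi$. The two transcript laws have relative entropy at most $3N\vartheta^2=1/2$, so Pinsker's inequality bounds their total variation distance by $1/2$. Under one of the two signs, the output therefore has $F\ge\vartheta$ with probability at least $1/4$. Hence $\epsilon\ge(1+b)\vartheta/4$, that is, $N\ge\chi^2/384$. □

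## 4 CONCLUDING REMARKS

Under Assumption 1 and with queries confined to $\mathcal X$, the rank of the integrands determines the high-dimensional round complexity of (P), and the value of smoothing, up to logarithmic factors. For fixed $m$ and $\nu$ of order $GD$, the number of calls made by (**RW-L**) is also optimal up to a constant.

The result concerns oracle rounds rather than arithmetic time. The scheme performs $\mathcal O(\mathcal N)$ sequential projections in total, along with matrix computations in each round. It is also a different method from the AL scheme of Zhang and Shanbhag (2024), whose own overall complexity we do not analyze. Three questions remain open: whether the logarithmic factors can be removed, whether the number of projections can be reduced to the number of rounds, and what happens in dimensions below the threshold of Theorem 2(ii).
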